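# Sharp growth limits for the step lengths of a proximal-descent algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone operator; Forward–backward splitting; Proximal-descent algorithm; Step length; Weak convergence

**Abstract.** The proximal-descent algorithm of Huang and Dong finds a zero of the sum of a continuous monotone operator and a maximal monotone operator. Its Armijo-like condition can accept arbitrarily large step lengths, but its convergence theory keeps them bounded. We replace the bound by a nondecreasing sequence of caps $A_k$ and ask which caps guarantee convergence to a solution for all problems. In finite dimensions, the necessary and sufficient condition is $\sum A_k^{-2}=\infty$. For weak convergence in Hilbert space with a Lipschitz continuous forward operator, it is $A_k=O(\log\log k)$. If the forward operator only has a modulus of continuity of order $\delta(\log\log(1/\delta))^2$, the algorithm can fail for every unbounded sequence of caps with $A_{k+1}/A_k=1+O(1/\log k)$, however slowly it grows. The infinite-dimensional counterexamples use the projection step of the algorithm, with a proper closed subspace as the projection set.

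## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $F:\mathcal H\to\mathcal H$ be continuous and monotone, and let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We are concerned with the inclusion

$$0\in F(x)+B(x).\tag{1}$$

Forward–backward splitting [1,2] moves from $x$ to

$$x(\alpha):=(I+\alpha B)^{-1}(I-\alpha F)(x),\tag{2}$$

where $\alpha>0$ is a step length. Monotonicity of $F$ is not enough for this iteration to converge, and Tseng [3] repaired it with a second forward step. The proximal-descent algorithm [4,5] is a relaxed version of his method and extends the projection-type methods of [6–8]. Given a closed convex set $\mathcal X$ containing a solution, it moves to

$$P_{\mathcal X}\big[x-\gamma\big(x-x(\alpha)-\alpha F(x)+\alpha F(x(\alpha))\big)\big].\tag{3}$$

The factor $\gamma$ is explicit, and $\alpha$ must satisfy, for a fixed $\rho\in(0,1)$, the Armijo-like condition

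$$\alpha\langle x-x(\alpha),F(x)-F(x(\alpha))\rangle\le(1-\rho)\|x-x(\alpha)\|^2.\tag{4}$$

Unlike Tseng's condition, (4) need not bound $\alpha$. For example, it holds for every $\alpha$ when $F$ is linear and skew. Huang and Dong [5] proposed to begin each search by enlarging the previous step length. They allow this indefinitely only when $F$ is strongly monotone, in which case (4) itself gives a bound. Otherwise they freeze the enlarged trial value after finitely many iterations. With the step lengths thus bounded, they obtain weak convergence under a local uniform continuity assumption on $F$ and two auxiliary assumptions.

Later work also bounds the step lengths. Giselsson's framework [9] assumes uniformly strongly monotone kernels, which for the kernels $\alpha_k^{-1}I-F$ forces $\sup\alpha_k<\infty$. Bounded trial values are used in projective splitting with forward steps [10,11] and in the recent line search of [12]. We know of no result that says whether such a bound is needed for (3)–(4), or how far it can be relaxed.

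In this paper, we let the step length be enlarged at every iteration, subject to nondecreasing caps $\alpha_k\le A_k$. Call the caps *safe* for a class of problems if the iterates converge weakly to a solution for every problem in the class, every admissible $\mathcal X$ and every starting point. There are three results.

- For finite-dimensional problems, the caps are safe if and only if $\sum A_k^{-2}=\infty$ (Theorems 1 and 3). Thus growth like $\sqrt k$ is allowed.
- For problems in Hilbert space with Lipschitz continuous $F$, the caps are safe if and only if $A_k=O(\log\log k)$ (Theorems 2 and 4(a)).
- For the problems covered by the convergence theorem of [5], no unbounded caps with $A_{k+1}/A_k=1+O(1/\log k)$ are safe (Theorem 4(b)). Hence the boundedness of the step lengths in that theorem cannot be replaced by any growth bound that tends to infinity.

The results hold for all values of the other parameters of the algorithm. In the infinite-dimensional counterexamples, $\mathcal X$ is a proper closed subspace. We do not determine the infinite-dimensional thresholds for the special case $\mathcal X=\mathcal H$.

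## 2. Preliminaries

In this section, we recall some standard facts and prepare two tools for the counterexamples.

A subset of $\mathcal H\times\mathcal H$ is monotone if $\langle d-d',y-y'\rangle\ge0$ for any two of its elements $(y,d)$ and $(y',d')$. Operators are identified with their graphs. We write $P_{\mathcal C}$ and $N_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$ and its normal cone operator. The following facts can be found in [13, Chapter II] and [14].

**Lemma 1.** *Let $F$ and $B$ be as in (1).*

*(i) The operator $F+B$ is maximal monotone. If $s_k\in(F+B)(y_k)$, $y_k\rightharpoonup y$ and $s_k\to0$, then $y$ solves (1).*

*(ii) The resolvent $(I+\alpha B)^{-1}$ is nonexpansive. For $x\in\operatorname{dom}B$, we have $(I+\alpha B)^{-1}x\to x$ as $\alpha\downarrow0$.*

*(iii) A nonempty monotone set with bounded range extends to a maximal monotone operator with bounded range and with domain $\mathcal H$.*

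*(iv) Let $\Omega\neq\emptyset$. If $\|x^k-x\|$ converges for every $x\in\Omega$, and all weak cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ converges weakly to a point of $\Omega$.*

Item (iii) is obtained by applying two facts to the inverse. A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is onto.

**Lemma 2.** *On $\mathbb R\times L^2(\mathbb R)$, define $\Phi(\sigma,\xi)=(\sigma-2\|\xi\|,\ \xi)$. Then $\Phi$ is positively homogeneous, 3-Lipschitz and monotone. If $w=b(1,e)$ and $w'=b'(1,e')$, with $b,b'\ge0$ and $\|e\|=\|e'\|=1$, then*

$$\|\Phi(w)\|=\|w\|,\quad\langle\Phi(w),w\rangle=0,\quad\langle\Phi(w)-\Phi(w'),w-w'\rangle=2bb'(1-\langle e,e'\rangle).\tag{5}$$

**Proof.** The first two properties are clear. Monotonicity follows from

$$(\sigma-\sigma')^2-2(\sigma-\sigma')(\|\xi\|-\|\xi'\|)+\|\xi-\xi'\|^2\ge(|\sigma-\sigma'|-\|\xi-\xi'\|)^2.$$

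The identities (5) follow from $\Phi(w)=b(-1,e)$. □

**Lemma 3.** *Let $G$ be a monotone $L$-Lipschitz mapping of a Hilbert space into itself, with $G(0)=0$. Then some bounded, Lipschitz continuous, monotone mapping $\tilde G$ agrees with $G$ on the closed unit ball.*

**Proof.** Let $P_r$ be the projection onto the ball of radius $r$ about the origin, and put

$$\tilde G(x)=\chi(\|x\|)G(x)+6L(P_3x-P_1x),\qquad\chi(r)=\min\{1,\max\{0,3-r\}\}.$$

Only monotonicity needs proof. Every segment splits into finitely many segments, each lying in one of the following three regions, so we may treat the regions separately.

On $\|x\|\le2$, we have $\tilde G=G+6L(I-P_1)$. On $\|x\|\ge3$, we have $\tilde G=12LP_1$. Both mappings are monotone.

On $2\le\|x\|\le3$, the first term contributes at least $-3L\|x-x'\|^2$ to $\langle\tilde G(x)-\tilde G(x'),x-x'\rangle$. There $P_3=I$ and $P_1=\frac12P_2$, so the second term contributes at least $3L\|x-x'\|^2$. □

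## 3. Algorithm

In this section, we state the capped algorithm and its basic estimates.

**Assumption 1.** *The operators $F$ and $B$ are as in (1). The set $\mathcal X\subset\operatorname{dom}B$ is closed and convex, and the set $\Omega$ of solutions of (1) in $\mathcal X$ is nonempty.*

**Algorithm 1.** *A proximal-descent algorithm with caps*

**Step 0.** Choose $x^0\in\mathcal X$, $\beta,\rho\in(0,1)$, $\theta\in(0,2)$, a number $\alpha_{-1}>0$, and caps $\alpha_{-1}\le A_0\le A_1\le\cdots\le\infty$. Set $k:=0$.

**Step 1.** (*Step length*) Let $\alpha_k$ be the largest of the trial values

$$\min\{\alpha_{k-1}/\beta,A_k\},\quad\alpha_{k-1},\quad\alpha_{k-1}\beta,\quad\alpha_{k-1}\beta^2,\ \dots\tag{6}$$

for which (4) holds at $x=x^k$.

**Step 2.** (*Proximal step*) Put

$$y^k=x^k(\alpha_k),\qquad u_k=x^k-y^k,\qquad s_k=u_k/\alpha_k-F(x^k)+F(y^k).\tag{7}$$

Stop if $u_k=0$.

**Step 3.** (*Descent step*) Put

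$$\lambda_k=\frac{\theta\rho\|u_k\|^2}{\alpha_k\|s_k\|^2},\qquad x^{k+1}=P_{\mathcal X}[x^k-\lambda_ks_k].\tag{8}$$

Increase $k$ by one and return to Step 1.

Steps 2 and 3 are those of [5], whose relaxation factor is $\gamma_k=\lambda_k/\alpha_k$. With $A_k\equiv\infty$, Step 1 is the rule that [5] reserves for strongly monotone $F$. We use the convention $1/\infty=0$.

Note that $\alpha_k\le A_k$ and $s_k\in(F+B)(y^k)$. The algorithm stops only at a solution, so in the convergence proofs we assume that it does not stop.

**Lemma 4.** *Let Assumption 1 hold. Suppose that $x_j\in\mathcal X$, $x_j\to x$ strongly, $\bar\alpha_j\to0$, and (4) fails at $(x_j,\bar\alpha_j)$ for every $j$. Then $x\in\Omega$. In particular, Step 1 needs only finitely many trials.*

**Proof.** By Lemma 1(ii), $y_j:=x_j(\bar\alpha_j)\to x$. The failure of (4) gives

$$(1-\rho)\|x_j-y_j\|/\bar\alpha_j<\|F(x_j)-F(y_j)\|\to0.$$

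Hence $(x_j-y_j)/\bar\alpha_j-F(x_j)+F(y_j)\in(F+B)(y_j)$ tends to zero, and $x\in\Omega$. If all trial values were rejected at $x^k$, then $x^k$ would therefore be a solution. But (4) holds for every $\alpha$ at a solution. □

**Lemma 5.** *Under Assumption 1,*

$$\langle s_k,u_k\rangle\ge\rho\|u_k\|^2/\alpha_k,\qquad\lambda_k\|s_k\|\le\theta\|u_k\|,\tag{9}$$

*and $\|x^k-x^*\|$ is nonincreasing for every $x^*\in\Omega$. Moreover,*

$$\sum_k\lambda_k^2\|s_k\|^2=\theta\rho\sum_k\lambda_k\|u_k\|^2/\alpha_k<\infty.\tag{10}$$

*If $F$ is Lipschitz continuous, there is a constant $L_1$ with $\|s_k\|\le L_1\|u_k\|$ for all $k$.*

**Proof.** The first inequality in (9) is (4), and the second follows by the Cauchy–Schwarz inequality. Monotonicity gives $\langle s_k,y^k-x^*\rangle\ge0$, so $\langle s_k,x^k-x^*\rangle\ge\lambda_k\|s_k\|^2/\theta$. Therefore

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(2/\theta-1)\lambda_k^2\|s_k\|^2,$$

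which also proves (10).

If $F$ is $L$-Lipschitz, (4) holds for all $\alpha\le(1-\rho)/L$. Hence $\alpha_k\ge\underline\alpha:=\min\{\alpha_{-1},\beta(1-\rho)/L\}$, and we may take $L_1=L+1/\underline\alpha$. □

**Remark 1.** Lemmas 4 and 5 are essentially contained in [5]. The separating hyperplane argument in Lemma 5 is also that of [15].

## 4. Convergence

In this section, we give sufficient conditions on the caps, first in finite dimensions and then in Hilbert space.

**Theorem 1.** *Let Assumption 1 hold with $\dim\mathcal H<\infty$. If $\sum A_k^{-2}=\infty$, then the sequence $\{x^k\}$ generated by Algorithm 1 converges to a solution of (1).*

**Proof.** By Lemma 5, it suffices to find one cluster point in $\Omega$.

*Case 1: $\inf\alpha_k=0$.* Along some subsequence, $\alpha_k<\alpha_{k-1}$, $\alpha_k\to0$, and $x^k$ converges. At these iterations the trial value $\alpha_k/\beta$ was rejected, so Lemma 4 applies.

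*Case 2: $\inf\alpha_k>0$.* Let $M$ bound $\|F\|$ at all points within distance one of an iterate. By (4),

$$\langle F(y^k),y^k-x^k\rangle\le\|u_k\|^2/\alpha_k+M\|u_k\|.$$

For every unit vector $e$, monotonicity gives $\langle F(y^k)-F(x^k+e),y^k-x^k-e\rangle\ge0$. Combining the two inequalities and maximizing over $e$, we obtain

$$\|F(y^k)\|\le\|u_k\|^2/\alpha_k+2M\|u_k\|+M.$$

Suppose that $\liminf\|u_k\|>0$. Then $\|s_k\|\le C\|u_k\|^2$ for some $C$ and all large $k$, so $\lambda_k\|s_k\|\ge\theta\rho/(CA_k)$. This contradicts (10). Hence $u_k\to0$ along a subsequence on which $x^k$ converges. Along it $s_k\to0$, and Lemma 1(i) applies. □

In infinite dimensions, one good cluster point is not enough. We shall show that every late iterate is close in norm to an earlier point $y^l$ with small $s_l$.

Put $t_0=0$ and $t_{k+1}=t_k+\lambda_k$. Let $X(t)$ be the piecewise affine curve with $X(t_k)=x^k$. For $t_k\le t<t_{k+1}$, put $U(t)=\|u_k\|$ and $q(t)=\lambda_k\|s_k\|^2$. By (10), $q$ is integrable.

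**Lemma 6.** *Let Assumption 1 hold, and let $F$ be Lipschitz continuous. If neither $t$ nor $t'$ is a node $t_k$, then $\|\dot X(t)\|\le L_1U(t)$ and*

$$\langle\dot X(t)-\dot X(t'),X(t)-X(t')\rangle\le2q(t)+2q(t')+10L_1U(t)U(t').\tag{11}$$

**Proof.** Let $t\in(t_k,t_{k+1})$ and $t'\in(t_l,t_{l+1})$, and write $X=X(t)$, $X'=X(t')$. We have $\dot X(t)=-s_k-n_k$ with $n_k\in N_{\mathcal X}(x^{k+1})$. Since $x^k\in\mathcal X$, both $\|n_k\|$ and $\|\dot X(t)\|$ are at most $\|s_k\|$. By (9),

$$\langle s_k,X-y^k\rangle\ge-q(t),\qquad\|X-y^k\|\le3U(t),\qquad\|X-x^{k+1}\|\le\lambda_k\|s_k\|\le2U(t).$$

The monotonicity of $F+B$ now gives

$$\begin{aligned}\langle s_k-s_l,X-X'\rangle&\ge\langle s_k-s_l,(X-y^k)-(X'-y^l)\rangle\\&\ge-q(t)-q(t')-6L_1U(t)U(t').\end{aligned}$$

Likewise, the monotonicity of $N_{\mathcal X}$ gives

$$\begin{aligned}\langle n_k-n_l,X-X'\rangle&\ge\langle n_k-n_l,(X-x^{k+1})-(X'-x^{l+1})\rangle\\&\ge-q(t)-q(t')-4L_1U(t)U(t').\end{aligned}$$

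Adding the two inequalities proves (11). □

**Theorem 2.** *Let Assumption 1 hold, and let $F$ be Lipschitz continuous. If $A_k=O(\log\log k)$, then the sequence $\{x^k\}$ generated by Algorithm 1 converges weakly to a solution of (1).*

**Proof.** Since $\lambda_k\ge\theta\rho/(L_1^2A_k)$, we have $t_k\ge\sqrt k$ for large $k$. Thus $\alpha_k=O(\log\log T)$ whenever $t_k\le T$, and (10) yields

$$\int_{T/2}^TU^2=o(\log\log T)\qquad(T\to\infty).$$

Let $T$ be large, and put $\ell_i=(\log T)^{6^i}$ for $i\ge0$. At least $\frac12\log\log T$ of the intervals $[T-\ell_{i+1},T-\ell_i]$ lie in $[T/2,T]$, and their interiors are disjoint. So there is an $\ell\ge\log T$ with $\ell^6\le T/2$ such that

$$\int_{T-\ell^6}^{T-\ell}U^2\le\varepsilon,\qquad\int_{T-\ell}^TU^2\le\ell,\tag{12}$$

where $\varepsilon=\varepsilon(T)\to0$.

Take $h\in[\ell^2,2\ell^2]$ and $\sigma\in[T-2\ell^4,T-\ell^4]$. Integrating (11) with $t'=t-h$ gives

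$$\|X(T)-X(T-h)\|^2\le\|X(\sigma)-X(\sigma-h)\|^2+20L_1\int_\sigma^TU(t)U(t-h)\,dt+8\int_{T/2}^\infty q.$$

All the times $t-h$ that occur here lie in $[T-\ell^6,T-\ell]$. We average over $h$ and $\sigma$, using (12) and the Cauchy–Schwarz inequality.

The first term on the right is at most $L_1^2h\int_{\sigma-h}^\sigma U^2$. Its average over $\sigma$ is at most $L_1^2h^2\varepsilon/\ell^4\le4L_1^2\varepsilon$.

In the middle integral, the part over $[\sigma,T-\ell]$ is at most $\varepsilon$. For $t\in[T-\ell,T]$, the average of $U(t-h)$ over $h$ is at most $\sqrt\varepsilon/\ell$. Since $\int_{T-\ell}^TU\le\ell$, the part over $[T-\ell,T]$ has average at most $\sqrt\varepsilon$.

Finally, the average of $U(T-h)^2$ is at most $\varepsilon$. We can therefore choose $h=h(T)$ so that

$$\|X(T)-X(T-h)\|^2+U(T-h)^2\to0.$$

Take $T=t_k$, and define $l=l(k)$ by $t_l\le T-h<t_{l+1}$. Then $u_l\to0$, so $s_l\to0$ and $x^k-y^l\to0$. By Lemma 1(i) and the weak closedness of $\mathcal X$, every weak cluster point of $\{x^k\}$ lies in $\Omega$. Lemma 1(iv) completes the proof. □

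**Remark 2.** Comparing a discrete trajectory with its time shifts is a classical device in nonlinear semigroup theory; see [16]. The factor $\log\log T$ counts the disjoint windows $[T-\ell^6,T-\ell]$. The next section shows that it cannot be improved.

## 5. Counterexamples

In this section, we show that the conditions of Section 4 are necessary. The parameters $\beta,\rho,\theta,\alpha_{-1}$ are arbitrary and fixed. In every example, the left side of (4) vanishes at the first trial value of every iteration. The step lengths are then the nondecreasing sequence

$$\alpha_k=\min\{\alpha_{k-1}/\beta,A_k\},\tag{13}$$

which is known before the problem is constructed.

**Theorem 3.** *If $\sum A_k^{-2}<\infty$, there are skew linear operators $F$ and $B$ on $\mathcal X=\mathbb R^2$ such that $0$ is the only solution of (1), while Algorithm 1 gives $\inf_k\|x^k\|>0$ for every $x^0\ne0$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and let $F(x)=B(x)=2\mathrm ix/\alpha_{-1}$. Then (13) holds. Put $t=2\alpha_k/\alpha_{-1}\ge2$. From (7) and (8),

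$$x^{k+1}=\Big(1-\frac{2\mathrm i\,\theta\rho t}{(1+\mathrm it)^2}\Big)x^k,\qquad|x^{k+1}|^2=\Big(1-\theta\rho(2-\theta\rho)\frac{4t^2}{(1+t^2)^2}\Big)|x^k|^2.$$

The last factor is positive. Since $\alpha_k^{-2}\le\beta^2\alpha_{k-1}^{-2}+A_k^{-2}$, we have $\sum\alpha_k^{-2}<\infty$. Hence the infinite product of these factors is positive. □

The main result is the following.

**Theorem 4.** *Suppose that one of the following holds:*

*(a) $\limsup_{k\to\infty}A_k/\log\log k=\infty$;*

*(b) the caps are finite, $A_k\to\infty$, and $A_{k+1}/A_k=1+O(1/\log k)$.*

*Then there are a problem satisfying Assumption 1 in a separable Hilbert space, with $\mathcal X$ a closed subspace, and a starting point for which Algorithm 1 does not converge weakly to a solution. If $\sum1/A_k=\infty$, its iterates have no weak limit at all.*

*The operator $B$ has domain $\mathcal H$ and is bounded on bounded sets. In case (a), $F$ is Lipschitz continuous. In case (b), for some constant $C$,*

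$$\|F(x)-F(x')\|\le C\delta\big(\log\log(16+1/\delta)\big)^2,\qquad\delta=\|x-x'\|>0.\tag{14}$$

In both cases $F$ is uniformly continuous, and $F+B$ is maximal monotone and bounded on bounded sets. So all three parts of [5, Assumption 1] hold.

We first construct a curve that repeatedly leaves a fixed direction and returns to it. Before each return, it speeds up through a doubly exponential sequence of time scales. We then construct $F$ and $B$ so that the algorithm follows a slightly damped version of this curve exactly.

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. These constants, and those denoted by $c,C>0$ in estimates, are independent of times, indices and the parameter $\kappa$ below, unless stated otherwise.

### 5.1. A curve

Let $\tau_1=4$ and $\tau_{j+1}=\tau_j^{3/2}$, so that $\tau_{j+1}\ge2\tau_j$. Let $K_0=1$. For $j\ge1$, let $K_j=1$ in case (a) and $K_j=j^2$ in case (b).

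Take integers $1=m_0<m_1<\cdots$, to be chosen in Section 5.3, and put $T_0=0$ and $T_n=T_{n-1}+3\tau_{m_n}$. Define positive functions on $[0,\infty)$ by

$$b_j(t)^2=\frac1{K_j}\sum_{n:\,m_n\ge j}\frac{\tau_j}{\tau_j^2+(t-T_n)^2}\quad(j\ge1),\qquad a(t)^2=b_0(t)^2=\sum_{j\ge1}b_j(t)^2.\tag{15}$$

The points $T_n$ in the first sum are at least $3\tau_j$ apart. Hence $a\lesssim1$, and for $j\ge1$,

$$K_jb_j(t)^2\lesssim\frac1{\tau_j};\qquad K_jb_j(t)^2\ge\frac1{10\tau_j}\quad\text{if }j\le m_n\text{ and }|t-T_n|\le3\tau_j.\tag{16}$$

Each summand $f$ of the first sum in (15) satisfies $|\dot f|,|\ddot f|\le f$. It follows that $|\dot b_j|,|\ddot b_j|\le b_j$ for all $j\ge0$. Put

$$S(t,t')=\sum_{j\ge0}K_jb_j(t)b_j(t')\ge a(t)a(t'),\qquad D(t)=\frac1{a(t)^2}\sum_{j\ge0}K_j^2b_j(t)^2\ge2.$$

The functions $b_j$, $a$ and $D$ vary by at most a constant factor on any interval of length two. Finally, put $N=1+4\sup a^2$.

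Fix a smooth, even, nonnegative function $\varphi$ that is nonincreasing on $[0,\infty)$, is supported in $[-\frac12,\frac12]$, and has $L^2$ norm one. Let $e(t)=\varphi(\cdot-t)\in L^2(\mathbb R)$. Then $\langle e(t),e(t')\rangle=\Gamma(t-t')$, where $\Gamma=\varphi*\varphi$. The function $\Gamma$ is even, nonnegative, nonincreasing on $[0,\infty)$, and zero outside $(-1,1)$. Moreover,

$$1-\Gamma(h)=\tfrac12\|e(h)-e(0)\|^2\gtrsim\min\{1,h^2\}.\tag{17}$$

**Lemma 7.** *There are a separable Hilbert space $Z$, a unit vector $e_*\in Z$, and a $C^2$ curve $\eta:[0,\infty)\to Z$ with $\|\eta\|^2=N-4a^2$, such that:*

*(i) $\|\dot\eta\|\lesssim a$ and $\|\ddot\eta\|\lesssim a^2$;*

*(ii) if $\langle\eta(t),\eta(t')\rangle\ne0$, then $a(t)\asymp a(t')$;*

*(iii) $\langle\dot\eta(t),\eta(t')\rangle+\langle\eta(t),\dot\eta(t')\rangle\ge-CS(t,t')$ for all $t,t'$;*

*(iv) for $n\ge1$, $\langle\eta,e_*\rangle\ge1$ on $[T_n-1,T_n]$ and $\langle\eta,e_*\rangle=0$ on $[T_n+1,T_n+2]$.*

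**Proof.** Fix $n\ge1$ and write $m=m_n$. On $[T_{n-1},T_n]$ we use the following unit vectors, called *carriers*:

$$g_0=e_*,\qquad g_j(t)=e(t/\tau_j)\quad(1\le j<m),\qquad g_m(t)=e\big(\log(1+t-T_{n-1})\big).$$

For each pair $(n,j)$ with $j\ge1$, the carrier lies in its own copy of $L^2(\mathbb R)$. The space $Z$ is the orthogonal sum of these copies and $\mathbb Re_*$.

Fix a smooth nondecreasing function $\psi$ from $[0,1]$ onto $[0,\pi/2]$ that is constant near both ends. To *turn* from $g$ to $g'$ on an interval means to follow $g\cos\psi+g'\sin\psi$, with $\psi$ rescaled to that interval.

Define a smooth unit curve $\zeta$ as follows. It turns from $e_*$ to $g_m$ on $[T_{n-1},T_{n-1}+1]$. For $j=m,\dots,1$, it turns from $g_j$ to $g_{j-1}$ on $[T_n-2\tau_j,T_n-\tau_j]$. Between turns it equals the current carrier. Put

$$\eta=\omega\zeta,\qquad\omega=(N-4a^2)^{1/2}\asymp1.$$

Since $\omega\ge1$, property (iv) holds. Call a carrier *active* when its coefficient in $\zeta$ is nonzero. At most two carriers are active at any time.

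*Proof of (i).* By (15) and (16),

$$\begin{aligned}&a\gtrsim1&&\text{while }e_*\text{ is active},\\&a\ge b_{j+1}\gtrsim(K_{j+1}\tau_j^{3/2})^{-1/2}\gtrsim1/\tau_j&&\text{while }g_j\text{ is active},\ 1\le j<m,\\&a\ge b_1\gtrsim(1+t-T_{n-1})^{-1}\gtrsim1/\tau_m&&\text{while }g_m\text{ is active}.\end{aligned}\tag{18}$$

So the active carriers and the turning angles have first derivatives $O(a)$ and second derivatives $O(a^2)$. Also $\dot\omega,\ddot\omega=O(a^2)$. This proves (i).

*Proof of (ii).* Some carrier $g$ is active at both times and satisfies $\langle g(t),g(t')\rangle\ne0$. If $g=e_*$, then $a(t)\asymp1\asymp a(t')$. Otherwise, by (15), it suffices to show that

$$1+|t-T_l|\asymp1+|t'-T_l|\qquad\text{for all }l.$$

If $g=g_j$ with $j<m$, then $|t-t'|\le\tau_j$, and both times are at distance at least $\tau_j$ from every $T_l$. This gives the claim.

If $g=g_m$, the logarithms of $1+t-T_{n-1}$ and $1+t'-T_{n-1}$ differ by at most one, which gives the claim for $l<n$. For $l\ge n$, both distances are at least $\tau_m$, while $|t-t'|\le2\tau_m$.

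*Proof of (iii).* Write $\eta=\sum_g\mu_gg$, where $0\le\mu_g\lesssim1$. The left side of (iii) equals

$$(\partial_t+\partial_{t'})\sum_g\mu_g(t)\mu_g(t')\langle g(t),g(t')\rangle.$$

Only carriers active at both times contribute. The factor $\langle g(t),g(t')\rangle$ lies in $[0,1]$. Its derivative under $\partial_t+\partial_{t'}$ is zero unless $g=g_m$. For $g_m$ this derivative is nonnegative, because the logarithm is concave and $\Gamma$ is even and nonincreasing on $[0,\infty)$.

By symmetry, it remains to show that $-\dot\mu_g(t)\le CS(t,t')$ whenever $g$ is active at both times and $\langle g(t),g(t')\rangle\ne0$. For $g=e_*$, this holds because $S(t,t')\gtrsim1$.

Let $g=g_j$ with $j\ge1$. Its coefficient in $\zeta$ decreases only during the turn to $g_{j-1}$, at rate $O(1/\tau_j)$. If $t$ lies in that turn, both $t$ and $t'$ are within $3\tau_j$ of $T_n$. Then (16) gives $S(t,t')\ge1/(10\tau_j)$, as required.

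It remains to bound the decrease of $\omega$. Only the terms of (15) with $\delta_l:=T_l-t>0$ increase at time $t$. We have $\delta_n\ge\tau_j$, and $\delta_l\ge\tau_{m_l}$ for $l>n$. Using $\tau_{i+1}\ge2\tau_i$, and then (18), we get

$$-\dot\omega(t)\lesssim\sum_{l\ge n}\sum_{i\ge1}\frac{\tau_i\delta_l}{(\tau_i^2+\delta_l^2)^2}\lesssim\sum_{l\ge n}\delta_l^{-2}\lesssim\tau_j^{-2}\lesssim a(t)a(t')\le S(t,t').$$

This proves (iii). □

### 5.2. Operators for which the iterates follow the curve

Given a nondecreasing positive sequence $\{\alpha_k\}_{k\ge0}$, put $\alpha(t)=\alpha_{\lfloor t\rfloor}$ for $t\ge0$ and $\alpha(t)=\alpha_0$ for $t<0$.

**Lemma 8.** *Suppose that*

$$\sum_k\frac1{\alpha_k}=\infty,\qquad\int_0^\infty\frac{a(t)^2}{\alpha(t)}\,dt<\infty,\qquad\sup_k\Big[\Big(1-\frac{\alpha_k}{\alpha_{k+1}}\Big)\max_{0\le t\le k}D(t)\Big]<\infty.\tag{19}$$

*Then there are $F$, $B$, a closed subspace $\mathcal X$ and a point $x^0\in\mathcal X$ with the following properties. Assumption 1 holds, and $F$ and $B$ have the regularity stated in Theorem 4. The iteration (7)–(8) with step lengths $\alpha_k$ satisfies $\langle u_k,F(x^k)-F(y^k)\rangle=0$ for all $k$, and $\{x^k\}$ has no weak limit.*

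**Proof.** Let $\kappa$ be a sufficiently large constant. The iteration for $(F,B)$ with step lengths $\Lambda\alpha_k$ coincides with the iteration for $(\Lambda F,\Lambda B)$ with step lengths $\alpha_k$. This scaling leaves the supremum in (19) unchanged. We may therefore assume that

$$\alpha_0\ge\kappa^3,\qquad\kappa^3\int_0^\infty\frac{a(t)^2}{\alpha(t)}\,dt\le1.$$

*Step 1: damping.* Put

$$\epsilon(t)=\kappa^3\int_{t-1}^t\frac{dt'}{\alpha(t')},\qquad r(t)=\exp\Big(-\int_0^t\epsilon a^2\Big).$$

The function $\epsilon$ is 1-Lipschitz, and $\kappa^3/\alpha(t)\le\epsilon(t)\le\kappa^3/\alpha(t-1)\le1$. Since $a(t+1)\asymp a(t)$, we have $\int_0^\infty\epsilon a^2\lesssim1$. Thus $r\asymp1$.

Let $W=\bigoplus_{j\ge0}W_j$, where $W_j=\mathbb R\times L^2(\mathbb R)$, and let $E=Z\oplus W$. Define

$$w(t)=r(t)\big(b_j(t)(1,e(t))\big)_{j\ge0}\in W,\qquad z(t)=r(t)\eta(t)+w(t)\in E.$$

Then $\|w\|=2ra$ and $\|z\|^2=Nr^2$. Consequently,

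$$-\langle\dot z(t),z(t)\rangle=Nr^2\epsilon a^2\gtrsim\kappa^3a(t)^2/\alpha(t).\tag{20}$$

The derivative $\dot z$ is locally Lipschitz, and $\|\dot z\|\lesssim a$. Almost everywhere, the $Z$-component of $\ddot z$ is $O(a^2)$ and its $W$-component is $O(a)$. Furthermore,

$$\langle\dot z(t),z(t')\rangle+\langle z(t),\dot z(t')\rangle\ge-CS(t,t').\tag{21}$$

Indeed, the $W$-components contribute $O(a(t)a(t'))$. So do the $Z$-terms that contain $\dot r=O(a^2)$, by Lemma 7(ii). The remaining terms are covered by Lemma 7(iii).

*Step 2: sampling.* Let $\mathcal H=E\times E$ and $\mathcal X=E\times\{0\}$. Let $\Phi$ act on $W$ block by block. Let $K$ act as the identity on $Z$ and as multiplication by $K_j$ on $W_j$. Then $\|K^{-1}\|\le1$, and $\|Kw(t)\|^2\asymp D(t)a(t)^2$ is bounded by (16).

We define times $t_k$ recursively, starting from $t_0=0$. Write $a_k,z_k,w_k$ for the values of $a,z,w$ at $t_k$. For $\lambda\in(0,1]$, put

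$$\begin{aligned}v&=\frac{z(t_k)-z(t_k+\lambda)}\lambda,&p&=\kappa\Phi(w_k)+K^{-1}(v-w_k/\alpha_k),\\u&=(w_k,-p),&s&=(v,\ Kw_k-p/\alpha_k).\end{aligned}\tag{22}$$

We have $\|v\|\lesssim a_k\asymp\|\Phi(w_k)\|$. For large $\kappa$, it follows that $\|p\|\asymp\|u\|\asymp\kappa a_k$ and $\|s\|^2\asymp D(t_k)a_k^2$, uniformly in $\lambda$.

The continuous function $\lambda\mapsto\theta\rho\|u\|^2/(\alpha_k\|s\|^2)$ is therefore bounded away from zero on $(0,1]$. It is also $O(1/\kappa)$, hence less than one. By the intermediate value theorem, it has a fixed point $\lambda_k\in(0,1)$. Denote the corresponding vectors in (22) by $v_k,p_k,u_k,s_k$, and put $t_{k+1}=t_k+\lambda_k$. Then

$$\lambda_k=\frac{\theta\rho\|u_k\|^2}{\alpha_k\|s_k\|^2}\asymp\frac{\kappa^2}{\alpha_kD(t_k)}.\tag{23}$$

We have $t_k\le k$, so $\alpha(t_k)\le\alpha_k$. Also $t_k\to\infty$, because $\sum1/\alpha_k=\infty$ and $D$ is locally bounded. Define

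$$x^k=(z_k,0),\qquad y^k=x^k-u_k=(z_k-w_k,\ p_k).$$

By construction, $x^{k+1}=P_{\mathcal X}[x^k-\lambda_ks_k]$.

*Step 3: the forward operator.* By Lemma 2, the mapping

$$G(w,p)=(\kappa\Phi(w)+p,\ -w)$$

on $W_j\times W_j$ is monotone, Lipschitz continuous and positively homogeneous. Let $\tilde G$ be given by Lemma 3. Put $\tau_0=1$. By (16), (22) and $|\dot b_j|\le b_j$, the $W_j\times W_j$ components of all $x^k$ and $y^k$ have norm at most $R_j:=C\kappa\tau_j^{-1/2}$.

Define $F$ block by block. On $Z\times Z$, it is $(z,p)\mapsto(p,-z)$. On $W_j\times W_j$, it is $K_jR_j\tilde G(\cdot/R_j)$, which equals $K_jG$ on the ball of radius $R_j$. Since $\sum K_jR_j<\infty$, this defines a monotone mapping of $\mathcal H$ into itself, with $F(0)=0$.

In this paragraph only, constants may depend on $\kappa$. The $j$th block of $F$ has Lipschitz constant $O(K_j)$ and is bounded by $O(K_j\tau_j^{-1/2})$. So $F$ is Lipschitz continuous in case (a). In case (b), for every $J\ge1$ and $\delta=\|x-x'\|$,

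$$\|F(x)-F(x')\|\lesssim J^2\delta+\sum_{j>J}j^2\tau_j^{-1/2}\lesssim J^2(\delta+\tau_J^{-1/2}).$$

Taking the least $J\ge1$ with $\tau_J\ge\delta^{-2}$ gives (14).

At the sampled points,

$$F(x^k)=(\kappa K\Phi(w_k),\ -Kz_k),\qquad F(x^k)-F(y^k)=(\kappa K\Phi(w_k)-Kp_k,\ -Kw_k).$$

Hence (5) and (22) give

$$\langle u_k,F(x^k)-F(y^k)\rangle=0,\qquad s_k=u_k/\alpha_k-F(x^k)+F(y^k).\tag{24}$$

*Step 4: the backward operator.* The equation $y^k=x^k(\alpha_k)$ says that $B(y^k)$ contains

$$d_k:=u_k/\alpha_k-F(x^k)=\big(w_k/\alpha_k-\kappa K\Phi(w_k),\ Kz_k-p_k/\alpha_k\big).$$

The vectors $d_k$ are bounded. We show that the pairs $(y^k,d_k)$, together with $(0,0)$, form a monotone set.

The first component of each $d_k$ lies in $W$, and the first component of each $y^i$ lies in $Z$. So only the second components contribute to the inner products. Substituting $Kp_k=v_k+\kappa K\Phi(w_k)-w_k/\alpha_k$ gives

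$$Q_k:=\langle d_k,y^k\rangle=\langle z_k,v_k\rangle-\|u_k\|^2/\alpha_k.$$

For $i<k$, the same substitution gives

$$Q_{ik}:=\langle d_k-d_i,y^k-y^i\rangle=\Pi+\langle z_k-z_i,v_k-v_i\rangle-\Big\langle\frac{u_k}{\alpha_k}-\frac{u_i}{\alpha_i},u_k-u_i\Big\rangle.\tag{25}$$

Here, with $h=t_k-t_i$, we have by (5) and (17)

$$\begin{aligned}\Pi&=\kappa\langle K\Phi(w_k)-K\Phi(w_i),w_k-w_i\rangle\\&=2\kappa\,r(t_i)r(t_k)(1-\Gamma(h))S(t_i,t_k)\gtrsim\kappa\min\{1,h^2\}S(t_i,t_k).\end{aligned}\tag{26}$$

The vector $v_k$ is the average of $-\dot z$ over $[t_k,t_{k+1}]$. The bounds on $\ddot z$, and (23), therefore give

$$|\langle v_k+\dot z(t_k),z_l\rangle|\lesssim\lambda_k(a_k^2+a_ka_l)\lesssim\frac{\kappa^2}{\alpha_k}(a_k^2+a_ka_l)\qquad\text{for all }k,l.\tag{27}$$

Using (27) with $l=k$, together with (20) and $\alpha(t_k)\le\alpha_k$, we obtain

$$Q_k\ge(c\kappa^3-C\kappa^2)a_k^2/\alpha_k\ge0\tag{28}$$

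for large $\kappa$. It remains to show that $Q_{ik}\ge0$.

*Case 1: $h\ge1$.* Expanding (25) yields

$$Q_{ik}=Q_i+Q_k+\Pi-\langle v_k,z_i\rangle-\langle v_i,z_k\rangle+(\alpha_i^{-1}+\alpha_k^{-1})\langle u_i,u_k\rangle.$$

The last term is $O(a_ia_k)$, since $\alpha_0\ge\kappa^3$. Recall that $a_ia_k\le S(t_i,t_k)$. By (21) and (26)–(28),

$$Q_{ik}\ge(c\kappa^3-C\kappa^2)\Big(\frac{a_i^2}{\alpha_i}+\frac{a_k^2}{\alpha_k}\Big)+(c\kappa-C)S(t_i,t_k)\ge0$$

for large $\kappa$.

*Case 2: $h<1$.* Now $a\asymp a_i$ and $D\asymp D(t_i)$ on $[t_i,t_{k+1}]$. Since $\alpha_k\ge\alpha_i$, (23) gives $\lambda_k\lesssim\lambda_i\le h$. This interval thus has length $O(h)$, and so

$$\|z_k-z_i\|\lesssim a_ih,\qquad\|v_k-v_i\|\lesssim a_ih.$$

By the last condition in (19), the inequality $t_l\le l$, and (23),

$$\frac1{\alpha_l}-\frac1{\alpha_{l+1}}\lesssim\frac1{\alpha_lD(t_l)}\asymp\frac{\lambda_l}{\kappa^2}.$$

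Summing over $i\le l<k$ gives $0\le\alpha_i^{-1}-\alpha_k^{-1}\lesssim h/\kappa^2$. By (22) and the Lipschitz continuity of $\Phi$, we then have $\|u_k-u_i\|\lesssim\kappa a_ih$. Hence

$$\Big\|\frac{u_k}{\alpha_k}-\frac{u_i}{\alpha_i}\Big\|\le\frac{\|u_k-u_i\|}{\alpha_k}+\Big(\frac1{\alpha_i}-\frac1{\alpha_k}\Big)\|u_i\|\lesssim\frac{a_ih}\kappa.$$

Both inner products on the right of (25) are therefore $O(a_i^2h^2)$. By (26), $Q_{ik}\ge(c\kappa-C)a_i^2h^2\ge0$ for large $\kappa$.

Lemma 1(iii) now provides a maximal monotone operator $B$, with domain $\mathcal H$ and bounded range, such that $0\in B(0)$ and $d_k\in B(y^k)$ for all $k$. In particular, $0\in\Omega$, so Assumption 1 holds.

*Step 5: failure of weak convergence.* By (23), (24) and Step 4, the constructed sequences satisfy (7) and (8), with $u_k\ne0$. Every closed unit interval in $[0,\infty)$ contains some $t_k$. By Lemma 7(iv), the number $\langle x^k,(e_*,0)\rangle$ is zero infinitely often and is at least $\inf r>0$ infinitely often. Thus $\{x^k\}$ has no weak limit. □

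### 5.3. Proof of Theorem 4

If $\sum1/A_k<\infty$, then $\sum A_k^{-2}<\infty$, and Theorem 3 provides the example. So assume that $\sum1/A_k=\infty$, and define $\alpha_k$ by (13). We verify (19). Its first condition holds because $\alpha_k\le A_k$.

In case (a), the inequality $\alpha_{2k}\ge\min\{A_k,\beta^{-k}\alpha_{-1}\}$ shows that $\limsup\alpha_k/\log\log k=\infty$. In case (b), $A_{k+1}/A_k\to1$, so $\alpha_k=A_k$ for all large $k$.

Let $m(k)$ be the least $m\ge1$ with $\tau_m\ge k^2$. Then $m(k)=O(\log\log k)$. In both cases it follows that

$$\liminf_{k\to\infty}\ \frac1{\alpha_k}\sum_{j=1}^{m(k)}\frac1{K_j}=0.\tag{29}$$

For $n\ge1$, choose $k_n\ge2^n$ so that the quantity in (29) is at most $2^{-n}$ at $k=k_n$, and so that $m_n:=m(k_n)>m_{n-1}$. The terms of $a(t)^2$ that belong to $T_n$ add up to

$$f_n(t)=\sum_{j=1}^{m_n}\frac1{K_j}\,\frac{\tau_j}{\tau_j^2+(t-T_n)^2}.$$

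The $j$th term has integral $\pi/K_j$ over $\mathbb R$, so $\int_{k_n}^\infty f_n/\alpha\le\pi2^{-n}$. For $t\le k_n$, we have $T_n-t\ge\tau_{m_n}$, and hence $f_n(t)\le2/\tau_{m_n}\le2/k_n^2$. Thus $\int_0^{k_n}f_n/\alpha\le2^{1-n}/\alpha_0$. The term that belongs to $T_0$ contributes at most $\pi/\alpha_0$. Summing over $n$ proves the second condition in (19).

In case (a), $D\equiv2$, so the third condition is trivial. In case (b), $a(t)^2\ge b_1(t)^2\gtrsim(1+t)^{-2}$. Let $J\ge1$ be least with $\tau_J\ge(1+t)^2$. By (16),

$$D(t)\lesssim J^4+(1+t)^2\sum_{j>J}j^2/\tau_j\lesssim J^4.$$

Hence $\max_{t\le k}D(t)=O((\log\log k)^4)$, while $1-\alpha_k/\alpha_{k+1}=O(1/\log k)$. This proves the third condition.

Lemma 8 now applies. By (24) and induction on $k$, Algorithm 1 accepts the first trial value at every iteration. It therefore generates exactly the sequence of Lemma 8, which has no weak limit. □

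**Remark 3.** The regularity condition in case (b) does not limit how slowly the caps may grow. Given any finite caps $A_k\uparrow\infty$, put $A_0'=A_0$ and

$$A_{k+1}'=\min\Big\{A_{k+1},\ \frac{k+2}{k+1}A_k'\Big\}.$$

Then $A_k'\le A_k$, and the caps $A_k'$ satisfy (b).

**Remark 4.** Leading an iteration through a succession of new orthogonal directions is a familiar way to rule out norm convergence [18,19], and prescribing an orbit before extending the operator goes back at least to [18]. Here the orbit must also return to a fixed direction, and the term $\Pi$ in (25) makes this compatible with monotonicity. The pair of equal rotations in Theorem 3 is a standard test problem; it is used in [17] for reflected splitting methods.

## 6. Conclusions

In this paper, we determined how far the upper bound on the step lengths of the proximal-descent algorithm can be relaxed when the set $\mathcal X$ is arbitrary. Nondecreasing caps are safe in finite dimensions exactly when $\sum A_k^{-2}=\infty$. For Lipschitz continuous forward operators in Hilbert space, they are safe exactly when $A_k=O(\log\log k)$. Under the weaker continuity assumption of [5], step lengths that tend to infinity arbitrarily slowly can already destroy weak convergence.

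The construction in Section 5.2 relies on the projection to remove the second component of $s_k$. For $\mathcal X=\mathcal H$ and Lipschitz continuous $F$, our results show only that $A_k=O(\log\log k)$ is sufficient and that $\sum A_k^{-2}=\infty$ is necessary. We leave the exact threshold in that case open.

## References

[1] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[2] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979) 383–390.

[3] P. Tseng, A modified forward–backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[4] Y.D. Dong, Splitting methods for monotone inclusions (Ph.D. dissertation), Nanjing University, 2003.

[5] Y.Y. Huang, Y.D. Dong, New properties of forward–backward splitting and a practical proximal-descent algorithm, Appl. Math. Comput. 237 (2014) 60–68.

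[6] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997) 69–76.

[7] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996) 1814–1830.

[8] D.F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996) 123–140.

[9] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021) 2199–2226.

[10] P.R. Johnstone, J. Eckstein, Projective splitting with forward steps, Math. Program. 191 (2022) 631–670.

[11] P.R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, Optim. Lett. 14 (2020) 229–247.

[12] F. Atenas, L. Briceño-Arias, P. Guerrero, F. Roldán, Primal-dual line search for splitting algorithms beyond Lipschitz continuity, arXiv:2611.37894, 2026.

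[13] H. Brézis, Opérateurs maximaux monotones, North-Holland, Amsterdam, 1973.

[14] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[15] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[16] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975) 640–665.

[17] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

[18] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[19] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.
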